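# The Exact Complexity of the Worst Case Finite Optimal Value in Interval Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The worst case finite optimal value of an interval linear program is the supremum of the optimal values of its feasible realizations. Hladík proved that it is NP-hard to compute and asked how hard it is to decide whether a given basis attains it. We classify both problems for rational data. Comparing the value with a threshold is polynomial if one coefficient is uncertain, and strongly NP-complete already for two uncertain entries of the right-hand side. For interval constraint matrices, it is complete for the existential theory of the reals, $\exists\mathbb R$. For programs in equality form with nonnegative variables, attainment at a given basis is coNP-complete if only the right-hand side is uncertain, $\mathrm P^{\mathrm{NP}}$-complete if the objective is uncertain as well, and $\mathrm P^{\exists\mathbb R}$-complete in general.

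**Key words:** linear programming, interval analysis, interval linear programming, NP-completeness, existential theory of the reals

## 1. Introduction

Let
$$f(A,b,c)=\min\ c^Tx\ \text{ subject to }\ x\in M(A,b)$$
be the optimal value of a linear programming (LP) problem with $A\in\mathbb R^{m\times n}$. It equals $\infty$ for an infeasible problem and $-\infty$ for an unbounded one. The feasible set $M(A,b)$ is described by one of the systems
$$Ax=b,\ x\ge0,\tag{A}$$
$$Ax\le b,\tag{B}$$
$$Ax\le b,\ x\ge0.\tag{C}$$
The dual problem maximizes $b^Ty$ over a set denoted by $N(A^T,c)$. We write $e$ for the vector of ones.

**Interval data.** An interval matrix $\boldsymbol A$ consists of all $A$ with $\underline A\le A\le\overline A$, and interval vectors are defined in the same way. All endpoints are rational and encoded in binary. A coefficient is *uncertain* if its two endpoints differ. A matrix or vector without uncertain coefficients is called *real*.

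**Interval linear programming.** An interval LP problem is given by $\boldsymbol A,\boldsymbol b,\boldsymbol c$, and each choice of $A\in\boldsymbol A$, $b\in\boldsymbol b$, $c\in\boldsymbol c$ is a *realization*. Hladík [7] studied the *worst case finite optimal value*
$$\overline f_{fin}=\sup\{f(A,b,c):\ A\in\boldsymbol A,\ b\in\boldsymbol b,\ c\in\boldsymbol c,\ f(A,b,c)<\infty\},$$
where $\sup\emptyset=-\infty$. He showed that it is polynomially computable for real $A,b$, and that testing $\overline f_{fin}>0$ is NP-hard for real $A,c$. Hardness is also known for transportation and flow problems (Hoppmann-Baum [8]), and strong NP-hardness for flows with interval capacities (Rada et al. [14]). To our knowledge, all these reductions use a growing number of intervals. Garajová and Hladík [6] proved that it is NP-hard to decide whether any realization has an optimal solution.

Two recent hardness results concern a single parameter. Sugishita and Carvalho [18] treat bilevel programs with one upper-level variable, where each level has its own objective. Boveroux et al. [4] treat the extreme optimal values of an LP problem in which one parameter enters several matrix coefficients at once. In our setting there is one objective, and each parameter occurs in one coefficient.

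**Problem formulation.** We study two decision problems.

- THRESHOLD: Given an interval LP problem and a rational $\rho$, is $\overline f_{fin}>\rho$?
- BASIS: Given an interval LP problem of type (A) and a set $B$ of $m$ column indices, is there a realization with $f(A,b,c)=\overline f_{fin}$ for which $B$ is an optimal basis?

The complexity of BASIS is the open question stated at the end of [7].

**Example 1.** *Consider*
$$\min\ x_1+x_2\ \text{ subject to }\ x_1\ge[0,1],\ x_2\ge[0,1],\ 2x_1+x_2\le2,\ x_1+2x_2\le2.$$
*The four choices of endpoints give the optimal values $0,1,1,\infty$. However, $\overline f_{fin}=4/3$, attained by choosing $2/3$ from both intervals. So a small number of intervals does not reduce the problem to an enumeration of endpoints.*

**Results.** The class $\exists\mathbb R$ consists of the problems reducible to real solvability of a system of polynomial equations and inequalities with integer coefficients. It lies between NP and PSPACE; see [11]. The classes $\mathrm P^{\mathrm{NP}}$ and $\mathrm P^{\exists\mathbb R}$ consist of the problems solvable in polynomial time with the respective oracle. Completeness refers to polynomial many-one reductions. We prove the following classification.

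| Data | THRESHOLD, types (A)–(C) | BASIS, type (A) |
|---|---|---|
| $A$ real, at most one uncertain entry in $\boldsymbol b$ | polynomial | polynomial |
| $A,c$ real, two or more uncertain entries in $\boldsymbol b$ | NP-complete | coNP-complete |
| $A$ real | NP-complete | $\mathrm P^{\mathrm{NP}}$-complete |
| arbitrary, or $b,c$ real | $\exists\mathbb R$-complete | $\mathrm P^{\exists\mathbb R}$-complete |

In addition, THRESHOLD is polynomial for one uncertain coefficient in any position, and it is in NP for any fixed number of them.

A problem of type (C) is turned into type (A) by adding slack variables, and into type (B) by writing the sign conditions as rows. Neither step duplicates an interval or changes an optimal value. It therefore suffices to prove hardness of THRESHOLD for type (C).

## 2. General results

By LP duality,
$$\overline f_{fin}=\sup\{b^Ty:\ x\in M(A,b),\ y\in N(A^T,c),\ A\in\boldsymbol A,\ b\in\boldsymbol b,\ c\in\boldsymbol c\};\tag{1}$$
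see [7]. We start with upper bounds.

**Proposition 1.** *THRESHOLD is in $\exists\mathbb R$. It is in NP if the number of uncertain coefficients is bounded by a constant, and it is polynomial if there is only one.*

*Proof.* The first claim follows from (1).

For the second, we argue as [4] does for one parameter. Regard the uncertain coefficients as parameters. Split equations and free variables, keeping the two copies of a parameter equal, and add slack variables. This gives a parametric problem of type (A) with full row rank, so every finite optimal value belongs to an optimal basis. Guess the basis. By Cramer's rule, its optimality with a value above $\rho$ is expressed by polynomial inequalities of bounded degree in a fixed number of variables. They can be computed by interpolation and decided in polynomial time [15].

Suppose now that $a\in\boldsymbol a$ is the only uncertain coefficient. Let $S_1$ be the set of values of $a$ admitting a feasible point, and $S_2$ the set of those admitting a feasible point with $c^Tx\le\rho$. Then $\overline f_{fin}>\rho$ if and only if $S_1\ne S_2$. After adding a slack variable, each of the two sets has the form
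$$\{a\in\boldsymbol a:\ a\,\ell(x)=\ell'(x)\text{ for some }x\in Q\},$$
with a rational polyhedron $Q$ and affine functions $\ell,\ell'$.

If $\ell$ and $\ell'$ have a common zero in $Q$, this set is $\boldsymbol a$. Otherwise, it is the part of $\boldsymbol a$ covered by the ranges of $\ell'/\ell$ on $Q\cap\{\ell>0\}$ and on $Q\cap\{\ell<0\}$. These ranges are intervals. Their endpoints are found by linear-fractional programming [5], and membership of an endpoint is an LP feasibility problem. Thus $S_1$ and $S_2$ can be computed and compared. □

The lower bounds will also be needed for the oracle classes in Section 4. We therefore encode oracle computations by the device of Krentel [9].

Let a language $L$ be decided by a machine with an oracle $O$. We may assume that on input $\omega$, whatever answers it receives, the machine runs in polynomial time and asks exactly $q-1$ well-formed queries. Let $Z(\omega)$ be the set of all $z\in\{0,1\}^q$ such that, in the run with answers $z_1,\dots,z_{q-1}$,

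- every query answered by $1$ belongs to $O$, and
- the machine accepts if $z_q=1$.

Put $w=(2^{q-1},\dots,2,1)^T$ and $\mathrm{opt}(\omega)=\max\{w^Tz: z\in Z(\omega)\}$.

**Lemma 1.** *The number $\mathrm{opt}(\omega)$ is odd if and only if $\omega\in L$.*

*Proof.* Let $z^*$ list the correct answers, followed by $1$ if $\omega\in L$ and by $0$ otherwise. Then $z^*\in Z(\omega)$. Suppose that $z\in Z(\omega)$ first differs from $z^*$ at position $i$. The two runs agree up to this point, so $z_i=1$ would imply $z_i^*=1$. Hence $z_i=0$ and $w^Tz<w^Tz^*$. □

In the rest of this section, $O$ is the following problem. Given a list of triples $(i,j,k)$, are there points $\pi_1,\pi_2,\dots\in\mathbb R^2$ with $\det(\pi_j-\pi_i,\pi_k-\pi_i)>0$ for all listed triples? This problem contains realizability of simple order types, so it is $\exists\mathbb R$-complete [13, 17]; see also [11]. By translation and scaling, the points may be sought in $(0,1)^2$. We assume that the points of each query are numbered consecutively.

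For $\alpha,\beta\in\mathbb R^p$, put $\gamma_k=\alpha_k\beta_k$ and define the column vectors
$$\xi=(1,e,\alpha,\gamma),\qquad \eta=(1,e,\beta,\gamma)$$
in $\mathbb R^{3p+1}$.

**Lemma 2.** *Given $\omega$, one can compute in polynomial time a number $p$ and integer matrices $G$, $H$ and $E\ge0$ with the following properties. The system*
$$G\xi+E\sigma>0,\quad H\eta>0,\qquad \alpha,\beta\in[0,1]^p,\ \sigma\in[0,1]^q,\tag{2}$$
*contains the inequalities $\xi>0$ in its first group and $\eta>0$ in its second group. It is solvable, and the maximum of $\sum_{i:\sigma_i=0}w_i$ over its solutions is $\mathrm{opt}(\omega)$.*

*Proof.* We first describe $Z(\omega)$ by strict polynomial inequalities. The run of the machine is computed from $z$ by a Boolean circuit of polynomial size. Hence we can construct a formula in conjunctive normal form, in the variables $z_l$, $\chi_{lijk}$ and auxiliary ones, with two properties:

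- A vector $z$ extends to a satisfying assignment exactly when $z_q=0$ or the run accepts.
- In every such extension, $\chi_{lijk}$ is true exactly when $z_l=1$ and the $l$th query lists $(i,j,k)$.

Replace each Boolean variable $v$ by $\theta_v\in(0,1)$, and its two literals by $2\theta_v-1>0$ and $1-2\theta_v>0$. For each $l<q$, introduce points $\pi_i^l\in(0,1)^2$ and the clauses
$$1-2\theta_{\chi_{lijk}}>0\quad\text{or}\quad\det(\pi^l_j-\pi^l_i,\pi^l_k-\pi^l_i)>0.$$
A clause "$P_1>0$ or … or $P_r>0$" holds if and only if $\sum_j\tau_jP_j>0$ for some $\tau\in(0,1)^r$. Rewrite all clauses in this way, with new variables for each. The result is a system $\Sigma$ of strict inequalities of degree at most three. Denote all its variables by $\theta\in(0,1)^d$, the first $q$ of them corresponding to $z$. Then $z\in Z(\omega)$ if and only if $\Sigma$ has a solution in which, for $i\le q$, we have $\theta_i>1/2$ exactly when $z_i=1$.

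Next we remove the products. The coordinates of $\alpha,\beta,\gamma$ are indexed by $1,\dots,d$ and by two symbols $\mu^-,\mu^+$ for each monomial $\mu$ of degree two or three in $\theta$. For $\mu=\theta_j$, both symbols mean $j$. Impose $\xi>0$, $\eta>0$, and $\gamma_j<1$ for $j\le d$. For each monomial of degree two or three, fix a factorization $\mu=\nu\theta_j$ and impose
$$\alpha_{\mu^-}<\gamma_{\nu^-},\quad\beta_{\mu^-}<\gamma_j,\qquad\alpha_{\mu^+}>\gamma_{\nu^+},\quad\beta_{\mu^+}>\gamma_j.\tag{3}$$
In each inequality $P>0$ of $\Sigma$, replace a nonconstant monomial $\mu$ by $\gamma_{\mu^-}$ if its coefficient is positive, and by $\gamma_{\mu^+}$ otherwise.

By (3), we have $\gamma_{\mu^-}\le\mu(\gamma_1,\dots,\gamma_d)\le\gamma_{\mu^+}$. So every solution of the new system gives a solution $(\gamma_1,\dots,\gamma_d)$ of $\Sigma$. Conversely, let $\theta$ solve $\Sigma$, and put $\alpha_j=\theta_j$, $\beta_j=1$ for $j\le d$. In order of increasing degree, choose the remaining coordinates in $(0,1)$ so that (3) holds with sufficiently small differences. Then $\gamma_{\mu^\pm}$ is as close to $\mu(\theta)$ as we wish, and the new system is satisfied.

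Finally, add $\sigma_i+2\gamma_i-1>0$ for $i\le q$. The choice $\sigma_i=1$ is always admissible, while $\sigma_i=0$ is admissible exactly when $\gamma_i>1/2$. This gives the stated maximum. Each inequality is affine either in $(\alpha,\gamma,\sigma)$ or in $(\beta,\gamma)$, so the system has the form (2). □

We now let primal feasibility check the first group in (2), and boundedness check the second. Put
$$K=\begin{pmatrix}-\lambda&0&0&e^T\\0&0&\operatorname{diag}(\beta)&-I\\0&\operatorname{diag}(\alpha)&-I&0\\e&-I&0&0\end{pmatrix},$$
denote the first coordinate of $x\in\mathbb R^{3p+1}$ by $x_0$, and consider
$$\begin{aligned}\min\ w^T\zeta-e^Ts\ \text{ subject to }\ &Kx\ge H^Ts,\quad Gx+Er\ge e,\\&r\le x_0\sigma,\quad \zeta+r\ge e,\quad x,s,r,\zeta\ge0.\end{aligned}\tag{4}$$
Here $\alpha,\beta\in[0,1]^p$, $\sigma\in[0,1]^q$ and $\lambda\in[0,p]$. Each of these parameters occurs in exactly one matrix entry. Thus (4) is an interval LP problem of type (C) with real $b$ and $c$.

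**Lemma 3.** *A realization of (4) has a finite optimal value if and only if $\lambda=e^T\gamma$ and (2) holds. The value is then $\sum_{i:\sigma_i=0}w_i$. Consequently, $\overline f_{fin}=\mathrm{opt}(\omega)$, and this value is attained.*

*Proof.* Direct multiplication gives
$$K\xi=K^T\eta=(e^T\gamma-\lambda,0,\dots,0)^T.$$
Moreover, the last $3p$ equations of $Kx=0$ are equivalent to $x=x_0\xi$.

Let $\lambda=e^T\gamma$ and let (2) hold. As $\eta>0$, every feasible point satisfies $0=\eta^TKx\ge(H\eta)^Ts$, so $s=0$. If $\sigma_i=0$, then $r_i=0$ and $\zeta_i\ge1$. Hence the objective is at least $\sum_{i:\sigma_i=0}w_i$. For all large $\kappa$, this bound is attained at the feasible point
$$x=\kappa\xi,\quad s=0,\quad r=\kappa\sigma,\quad\zeta_i=\begin{cases}1&\text{if }\sigma_i=0,\\0&\text{otherwise.}\end{cases}\tag{5}$$

Conversely, let the optimal value be finite. Multiplying $x,s,r$ by $\kappa\ge1$ preserves feasibility, so *every* feasible point has $s=0$. Take a feasible point $(x,0,r,\zeta)$. Then $Kx\ge0$. Since $H$ contains the rows of the identity matrix, a positive entry of $Kx$ would allow a nonzero $s$. Therefore $Kx=0$. The rows corresponding to $\xi>0$ give $x\ge e$. Thus $x=x_0\xi$ with $x_0>0$, and $\lambda=e^T\gamma$. From $E\ge0$ we get
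$$x_0(G\xi+E\sigma)\ge Gx+Er\ge e,$$
which proves the first group in (2).

Suppose that some entry of $H\eta$ is nonpositive. Another entry equals $1$, so there is a nonzero $s\ge0$ with $\eta^TH^Ts=0$. The matrix $K$ has rank $3p$ and its range is $\eta^\perp$. Hence $H^Ts=Kx'$ for some $x'$. Subtracting a multiple of $\xi$, we may assume $x'_0=0$. Then $(\kappa x+x',s,\kappa r,\zeta)$ is feasible for large $\kappa$, although $s\neq0$. This contradiction proves $H\eta>0$. □

**Proposition 2.** *THRESHOLD is $\exists\mathbb R$-complete for each of the types (A)–(C). Even for real $b$ and $c$, it is $\exists\mathbb R$-hard to distinguish $\overline f_{fin}=0$ from $\overline f_{fin}=1$.*

*Proof.* Membership is in Proposition 1. For hardness, take $L=O$ and the machine that passes its input to the oracle and repeats the answer. Then $q=2$, and $\mathrm{opt}(\omega)$ is $3$ for $\omega\in O$ and $0$ otherwise. Apply Lemma 3 and divide the objective by $3$. □

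The same instances sharpen the NP-hardness result of [6].

**Corollary 1.** *For each of the types (A)–(C), deciding whether some realization has an optimal solution is $\exists\mathbb R$-complete.*

*Proof.* The question is whether the constraints in (1) are solvable, so it is in $\exists\mathbb R$. For hardness, fix $\sigma=0$ in the instances of Proposition 2. By Lemma 3, a realization with a finite optimal value then exists exactly when $\omega\in O$. □

## 3. Special cases with $A$ real

### 3.1. One interval in the right-hand side

The polynomial case of [7] extends to one uncertain entry of $\boldsymbol b$, with no restriction on $\boldsymbol c$.

**Proposition 3.** *If $A$ is real, then THRESHOLD is in NP. If, in addition, $\boldsymbol b$ has at most one uncertain entry, then $\overline f_{fin}$ can be computed by solving at most four LP problems.*

*Proof.* By (1), $\overline f_{fin}$ is the supremum of
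$$F(b)=\sup\{b^Ty:\ y\in N(A^T,c),\ c\in\boldsymbol c\}$$
over $\mathcal B=\{b\in\boldsymbol b: M(A,b)\ne\emptyset\}$. The function $F$ is convex and is evaluated by an LP problem in $(y,c)$. The polytope $\mathcal B$ is a projection of a rational polyhedron in $(x,b)$, so its vertices have polynomial size [16]. If $\mathcal B\neq\emptyset$, the supremum is attained at a vertex, which serves as a certificate. With one uncertain entry, $\mathcal B$ is empty or a segment. Two LP problems find its endpoints, and two more evaluate $F$ there. □

### 3.2. Two intervals in the right-hand side

With two uncertain entries, $\mathcal B$ is a polygon, but it can have exponentially many vertices. We place it above a parabola, which it touches only at points that encode satisfying assignments. For this we adapt a construction of Matsui [12]. The objective detects the points of contact by means of the sawtooth approximation of the square function, due to Yarotsky [19] and written with linear constraints in [2].

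**Proposition 4.** *Let $A$ and $c$ be real, and let $\boldsymbol b$ have exactly two uncertain entries. For each of the types (A)–(C), it is NP-hard to distinguish $\overline f_{fin}=0$ from $\overline f_{fin}=1$, even if all data belong to $\{0,\pm1,\pm2\}$.*

*Proof.* Take a 3-SAT formula in variables $z_1,\dots,z_n$, with three distinct variables in each clause. Put $a_i=4^{-i}$ and $d=4n+2$. We minimize $\zeta$ over nonnegative variables $z_i$, $z_{ij}$ $(i<j)$, $t$, $u$, $g_0,\dots,g_d$, $\zeta$. For each clause, the sum of its literals, read as $z_i$ or $1-z_i$, must be at least $1$. The other constraints are
$$z_i\le1,\qquad z_{ij}\ge z_i+z_j-1,\tag{6a}$$
$$t=\sum_ia_iz_i,\qquad u=\sum_ia_i^2z_i+2\sum_{i<j}a_ia_jz_{ij},\tag{6b}$$
$$g_0=t,\qquad g_i\le2g_{i-1},\quad g_i\le2-2g_{i-1}\quad(i=1,\dots,d),\tag{6c}$$
$$\zeta\ge1+2^{d+4}\Big(t-\sum_{i=1}^d4^{-i}g_i-u\Big),\tag{6d}$$
$$t\ge b_1,\qquad u\le b_2,\tag{6e}$$
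where $b_1,b_2\in[0,1]$ are the uncertain coefficients.

We need two estimates for a feasible point. Put $\Delta=\max_i\min(z_i,1-z_i)$. By (6a) and $z_{ij}\ge0$,
$$z_iz_j-z_{ij}\le\min\{z_iz_j,\,(1-z_i)(1-z_j)\}\le z_i(1-z_i).$$
For the last step, use the first term if $z_j\le1-z_i$, and the second otherwise. Since $\sum_{j>i}a_j\le a_i/3$, we obtain
$$\begin{aligned}u-t^2&=\sum_ia_i^2z_i(1-z_i)-2\sum_{i<j}a_ia_j(z_iz_j-z_{ij})\\&\ge\frac13\sum_ia_i^2z_i(1-z_i)\ge\frac{16^{-n}\Delta}{6}.\end{aligned}\tag{7}$$

Next, let $T(g)=\min(2g,2-2g)$ and $h(g)=g(1-g)$. On $[0,1]$ we have $4h(g)=T(g)+h(T(g))$, and the function $g+h(g)$ is increasing. By (6c), all $g_i$ lie in $[0,1]$ and $4h(g_{i-1})\ge g_i+h(g_i)$. Summing with weights $4^{-i}$ yields
$$t-\sum_{i=1}^d4^{-i}g_i\ge t^2+4^{-d}h(g_d),\tag{8}$$
with equality if $g_i=T(g_{i-1})$ for all $i$.

Consider a feasible point of any realization, and reset $g_i=T(g_{i-1})$ for $i=1,\dots,d$. The function $h\circ T^d$ is $2^d$-Lipschitz and vanishes at the multiples of $2^{-d}$ in $[0,1]$. Rounding $z$ moves $t$ by at most $\Delta/3$ to such a multiple. Hence
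$$4^{-d}h(g_d)\le2^{-d}\Delta/3=16^{-n}\Delta/12.$$
By (7) and equality in (8), the right-hand side of (6d) is at most $1-\frac{64}{12}\Delta\le1-3\Delta$. We may therefore take
$$\zeta=\max(0,1-3\Delta).\tag{9}$$
Thus $\overline f_{fin}\le1$. The same computation shows that the realization $(b_1,b_2)=(0,1)$ has a feasible point with $z_i=1/2$, $z_{ij}=0$ and $\zeta=0$. Thus $\overline f_{fin}\ge0$.

Suppose that the formula is unsatisfiable. The rounding of any feasible $z$ violates a clause, whose three literals are then each at most $\Delta$. So $\Delta\ge1/3$, and (9) gives $\overline f_{fin}=0$.

Suppose that $\hat z$ is a satisfying assignment. Choose $b_1=\sum_ia_i\hat z_i$ and $b_2=b_1^2$. This realization is feasible, with $z=\hat z$ and $z_{ij}=\hat z_i\hat z_j$. By (8) and (6e), the bracket in (6d) is at least $t^2-u\ge0$ at each of its feasible points. Hence $\overline f_{fin}=1$.

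Finally, every nonzero matrix coefficient is $\pm2^k$ with $|k|=O(n)$. A multiple $2^kv$ of a variable can be produced by $|k|$ new variables and equations of the form $v'=2v$ or $2v'=v$. No equation contains an uncertain coefficient, so all equations can be split into inequalities. We obtain a problem of type (C) with the required data. □

In particular, THRESHOLD is strongly NP-complete for two uncertain entries, and $\overline f_{fin}$ cannot be approximated within any factor in polynomial time unless $\mathrm P=\mathrm{NP}$. The hardness comes from discarding the infeasible realizations. If they are kept, then by convexity the worst case optimal value is found at one of the four corners of $\boldsymbol b$.

## 4. Attainment at a given basis

All problems in this section are of type (A). A basis $B$ is optimal for a realization if $A_B$ is nonsingular and
$$A_B^{-1}b\ge0,\qquad c^T-c_B^TA_B^{-1}A\ge0.\tag{10}$$
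The optimal value is then $c_B^TA_B^{-1}b$.

**Real constraint matrix.** Uncertainty in the objective did not affect the classification of THRESHOLD, but it does affect that of BASIS.

**Proposition 5.** *Let $A$ be real. Then BASIS is*

1. *polynomial if $\boldsymbol b$ has at most one uncertain entry;*
2. *coNP-complete if $c$ is real, even if $\boldsymbol b$ has only two uncertain entries;*
3. *$\mathrm P^{\mathrm{NP}}$-complete for arbitrary $\boldsymbol b$ and $\boldsymbol c$.*

*Proof.* If $A_B$ is singular or no realization satisfies (10), the answer is negative. Otherwise, the pairs $(b,c)$ satisfying (10) form a product of two polytopes. The maximum $f_B$ of the bilinear function $c_B^TA_B^{-1}b$ on this product is attained at a pair of vertices, so it is a rational number of polynomial size. The answer is positive exactly when $\overline f_{fin}>f_B$ fails.

In case 1, the first polytope is a segment, and $f_B$ is obtained from an LP problem at each endpoint. In case 2, one LP problem suffices. In case 3, we find $f_B$ by binary search with an NP oracle, followed by continued fractions [16]. Proposition 3 now gives the three upper bounds.

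*Hardness in case 2.* Add slack variables to the type (C) problem of Proposition 4. The realization $(b_1,b_2)=(0,1)$ has a feasible point with $\zeta=0$, and the matrix has full row rank even without the column of $\zeta$. So we can find in polynomial time a feasible basis $B$ of this realization that avoids $\zeta$. As $c_B=0$ and $c\ge0$, this basis is optimal and $f_B=0$. It attains $\overline f_{fin}$ exactly when the formula is unsatisfiable.

*Hardness in case 3.* Let $L\in\mathrm P^{\mathrm{NP}}$, and use Lemma 1 with $O=\mathrm{SAT}$. Membership in $Z(\omega)$ is in NP. The Cook–Levin theorem therefore gives a 3-SAT formula in $n\ge q$ variables whose satisfying assignments, restricted to the first $q$ variables, form $Z(\omega)$. Encode true and false by $1$ and $-1$, and let $y^*$ be the lexicographically largest satisfying assignment. Then $y_q^*=1$ if and only if $\omega\in L$.

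Put $v_i=2^{n-i}$. We specify an interval LP problem through its dual, in the variables $y_0$ and $y=(y_1,\dots,y_n)^T$. The dual maximizes
$$2^{n+2}y_0+\sum_{i=1}^nb_iy_i,\qquad b_i\in[v_i-2^{n+1},\,v_i+2^{n+1}].$$
The columns in $B$ correspond to the constraints
$$y_0-e^Ty\le c_0,\qquad y_i\le c_i\quad(i=1,\dots,n),$$
where $c_0\in[-n,n]$, $c_q=1$, and $c_i\in[-1,1]$ for all other $i$. The remaining constraints say that $y_0\le0$, that $y\ge-e$, and that the three literals $\pm y_i$ of each clause sum to at least $-1$. The primal basic solution of $B$ has the positive entries $2^{n+2}$ and $2^{n+2}+b_i$. Hence every realization is feasible.

Let $(y_0,y)$ be dual feasible for some realization. Then $y\in[-1,1]^n$. Let $\hat y\in\{\pm1\}^n$ be a nearest sign vector, and put $\delta=\|y-\hat y\|_1=n-\|y\|_1$. The dual objective is at most
$$2^{n+2}y_0+v^Ty+2^{n+1}\|y\|_1\le2^{n+2}y_0+v^T\hat y-2^n\delta+2^{n+1}n.$$
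If $\delta<2$, then $\hat y$ satisfies the formula, so $v^T\hat y\le v^Ty^*$, with equality only for $\hat y=y^*$. If $\delta\ge2$, then $v^T\hat y-2^n\delta<-2^n<v^Ty^*$. Thus the objective is at most $v^Ty^*+2^{n+1}n$, with equality only at $(0,y^*)$. Equality holds for $c=\overline c$ and $b_i=v_i+2^{n+1}y_i^*$, so this bound is $\overline f_{fin}$.

If $B$ attains $\overline f_{fin}$, its dual basic solution is $(0,y^*)$, and so $y_q^*=c_q=1$. Conversely, if $y_q^*=1$, take $b$ as above, $c_0=-e^Ty^*$ and $c_i=y_i^*$. Then $B$ is optimal with the value $\overline f_{fin}$. □

**Interval constraint matrix.** An $\exists\mathbb R$ oracle locates a finite $\overline f_{fin}$ of moderate magnitude to polynomially many digits. For an exact comparison, we need the following size bound.

**Lemma 4.** *If $\overline f_{fin}$ is finite and attained, then it is a rational number of size polynomial in the size of the input.*

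The proof uses two standard algebraic facts [10]. Every valuation of a field extends to any extension field. Real polynomials are algebraically independent if and only if their differentials are linearly independent at a generic point. Claim (11) below is a case of the theory of Hadamard products of linear spaces [1, 3], and we prove it directly.

*Proof.* Let $(A,b,c)$ attain $t=\overline f_{fin}$. By strict complementarity [16], there are an index set $J$ and a primal-dual optimal pair such that the primal solution has support $J$ and the dual constraints outside $J$ are strict. Put
$$S=\begin{pmatrix}t&-c_J^T\\-b&A_J\end{pmatrix},\qquad X=\ker S,\qquad Y=\ker S^T,$$
where the first row and column have index $0$. The conditions
$$x>0,\qquad y_0>0,\qquad\sum_{i\ge1}A_{ij}y_i<c_jy_0\quad(j\notin J)$$
define a nonempty open subset $\Omega$ of $X\times Y$.

Let $o=(0,0)$. Let $\mathcal F$ be the set of the other positions of $S$ whose coefficient lies strictly between the endpoints of its interval. To each position $k=(i,j)$ we assign the polynomial $\phi_k=y_ix_j$ on $X\times Y$. Let $\mathbb K=\mathbb R(\phi_k:k\in\mathcal F)$.

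*Case 1: $\phi_o$ is transcendental over $\mathbb K$.* Extend the valuation $-\deg$ of $\mathbb K(\phi_o)$ to a valuation $\operatorname{val}$ of the field of rational functions on $X\times Y$. It vanishes on nonzero reals, and $\operatorname{val}\phi_o<0\le\operatorname{val}\phi_k$ for $k\in\mathcal F$. Put
$$I'=\{i:\operatorname{val}y_i>\operatorname{val}y_0\},\qquad J'=\{j:\operatorname{val}x_j>\operatorname{val}x_0\}.$$
Then every $(i,j)\in\mathcal F$ has $i\in I'$ or $j\in J'$.

Any real linear combination of the functionals $x_j$, $j\in J'$, has a larger valuation than $x_0$. So $x_0$ is not in their span, and some $x\in X$ satisfies $x_0=1$ and $x_{J'}=0$. Likewise, some $y\in Y$ satisfies $y_0=1$ and $y_{I'}=0$.

Delete the rows $I'$ and the columns $J'$ of $S$, and let $A',b',c'$ be the remaining data. All their entries are endpoints of input intervals. The vectors just found give $x',y'$ with
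$$A'x'=b',\qquad A'^Ty'=c',\qquad b'^Ty'=t.$$
Hence the system $A'x=b'$ is solvable, and each of its solutions satisfies $c'^Tx=t$. It has a rational solution of polynomial size, which proves the assertion.

*Case 2: $\phi_o$ is algebraic over $\mathbb K$.* We show that this contradicts the maximality of $t$. There is a set $C$ with $o\in C\subseteq\mathcal F\cup\{o\}$ such that $(\phi_k)_{k\in C}$ is a minimal algebraically dependent family. Since $\phi_o$ is not constant, $|C|\ge2$, and no member of the family is zero. The differential of the family at $(x,y)$ is
$$D_{x,y}:X\times Y\to\mathbb R^C,\qquad D_{x,y}(u,v)=(y_iu_j+v_ix_j)_{(i,j)\in C}.$$
Its rank never exceeds $|C|-1$. Fix a generic point $(x,y)\in\Omega$. Then $y_ix_j\ne0$ for all $(i,j)\in C$, and the range of $D_{x,y}$ is a hyperplane $\mu^\perp$. By minimality of $C$, no entry of $\mu$ is zero.

Let $W=\ker D_{x,y}$. Let $W_0$ consist of those $(u,v)\in X\times Y$ with $u_j=v_i=0$ for all $(i,j)\in C$. We claim that
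$$W=W_0\oplus\mathbb R\,(x,-y).\tag{11}$$
The inclusion $\supseteq$ is clear. Take $(u,v)\in W$, and let $\Lambda$ be the diagonal matrix with the entries $u_j/x_j=-v_i/y_i$, $(i,j)\in C$. For any $(x',y')\in X\times Y$,
$$D_{x-\varepsilon x',\,y+\varepsilon y'}(u,v)=\varepsilon\Lambda D_{x,y}(x',y').$$
The rank of the differential is constant near $(x,y)$, so its range varies continuously. Dividing by $\varepsilon$ and letting $\varepsilon\to0$, we get $\Lambda\mu^\perp\subseteq\mu^\perp$. Thus $\mu$ is an eigenvector of $\Lambda$. As $\mu$ has no zero entry, $\Lambda$ is a multiple of the identity, which proves (11).

For matrices $U$ supported on $C$ and arbitrary vectors $x',y'$ of the appropriate dimensions, define
$$\Phi(U,x',y')=\big((S+U)^T(y+y'),\ (S+U)(x+x')\big).$$
Its derivative at the origin is
$$\Phi'(U,x',y')=(U^Ty+S^Ty',\ Ux+Sx'),$$
and the orthogonal complement of the range of $\Phi'$ is $W$.

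Every value $\Phi(U,x',y')$ is orthogonal to $W_0$ and to $(x+x',-y-y')$. For small $x',y'$, (11) shows that the only vector of $W$ with these two properties is zero. So near the origin, $\Phi$ vanishes if and only if its orthogonal projection onto $W^\perp$ does. The projected map has a surjective derivative at the origin. By the implicit function theorem, the zeros of $\Phi$ near the origin form a smooth manifold with tangent space $\ker\Phi'$.

Let $U^*$ be the matrix supported on $C$ with entries $\mu_k$. Then $y^TU^*u+v^TU^*x=0$ for all $(u,v)\in X\times Y$. Hence $U^{*T}y$ lies in the range of $S^T$, and $U^*x$ lies in the range of $S$. So $U^*$ extends to a vector of $\ker\Phi'$. Since $\mu_o\ne0$, there are zeros $(U,x',y')$ of $\Phi$ arbitrarily close to the origin with $U_o>0$.

For such a zero, $S+U$ and the unchanged columns outside $J$ define a realization, because $C\setminus\{o\}\subseteq\mathcal F$. The strict inequalities defining $\Omega$ still hold. After division by their $0$th coordinates, $x+x'$ and $y+y'$ give a primal-dual optimal pair with the value $t+U_o>t$. This is the required contradiction. □

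**Proposition 6.** *BASIS is $\mathrm P^{\exists\mathbb R}$-complete. Hardness holds even for real $b$ and $c$.*

*Proof.* By Lemma 4, a positive answer requires $\overline f_{fin}$ to be a fraction whose numerator and denominator have a known polynomial number of bits. Binary search with THRESHOLD queries, followed by continued fractions, either excludes all such fractions or leaves one candidate $t$. The answer is then positive exactly when $\overline f_{fin}>t$ fails and some realization satisfies (10) with $c_B^TA_B^{-1}b=t$. The latter is an $\exists\mathbb R$ query, with the entries of $A_B^{-1}$ as additional unknowns. This proves membership.

For hardness, let $L\in\mathrm P^{\exists\mathbb R}$ and let $\omega$ be an input. Add slack variables to (4), and write the result as
$$\min\ c^Tx\ \text{ subject to }\ Ax=b,\ x\ge0,\tag{12}$$
where $x$ now collects all variables. Every $A\in\boldsymbol A$ is an $m\times n$ matrix of full row rank. Consider
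$$\min\ c^Tx\ \text{ subject to }\ Ax=b,\ Rx-x'=0,\ x,x'\ge0,\tag{13}$$
where $R$ has $n-m$ rows. Its first row is the unit vector of the variable $\zeta_q$, and all entries of the other rows range over $[0,1]$. Since $R\ge0$, the new constraints do not restrict $x$. So Lemma 3 also describes the optimal values of (13). Let $B$ consist of the $n$ columns of $x$. We show that $B$ attains $\overline f_{fin}=\mathrm{opt}(\omega)$ exactly when this number is even.

Suppose that $B$ attains it. The basic solution has $x'=0$, and hence $\zeta_q=0$. This forces $\sigma_q>0$, so the optimal value is even by Lemma 3.

Conversely, let $\mathrm{opt}(\omega)$ be even, and take a realization of (12) attaining it. Then $\sigma_q>0$. For large $\kappa$, the optimal point (5) satisfies $\zeta_q+r_q>1$, so every dual optimal solution vanishes on this row. The variable $\zeta_q$ occurs in no other row, and its reduced cost is therefore $w_q=1$. Choose an optimal basis of (12); it does not contain $\zeta_q$.

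Let the rows of $R$ be the unit vectors of the nonbasic variables, starting with $\zeta_q$. Then $\binom AR$ is nonsingular, and the basic solution of $B$ in (13) is the chosen basic solution of (12). The reduced costs of $x'$ equal the reduced costs of the nonbasic variables of (12), so they are nonnegative. Thus $B$ is optimal and attains $\overline f_{fin}$.

By Lemma 1, we have reduced the complement of $L$ to BASIS. The class $\mathrm P^{\exists\mathbb R}$ is closed under complement, which completes the proof. □

## 5. Conclusion

The NP-hardness theorem of [7] can be strengthened in two directions. Two uncertain coefficients already make the threshold problem strongly NP-hard, while one leaves it polynomial. With an interval constraint matrix, the problem is $\exists\mathbb R$-complete. Unless $\mathrm{NP}=\exists\mathbb R$, it therefore has no polynomial many-one reduction to mixed-integer linear feasibility. Propositions 5 and 6 answer the question of [7] about attainment at a given basis.

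Our $\exists\mathbb R$-hardness proofs use a growing number of uncertain matrix entries. By Proposition 1, this is necessary for THRESHOLD unless $\mathrm{NP}=\exists\mathbb R$. We have not determined the exact complexity of BASIS when the number of uncertain matrix entries is fixed and positive.
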